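# An f-Approximation in Polylogarithmic Depth for Set Cover with Width-Two Definite Horn Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit and Garg gave an $f$-approximation for weighted set cover under definite Horn clauses of width two, where $f$ is the maximum frequency of an element. Their algorithm can require linearly many parallel rounds. We obtain the same factor in deterministic NC, for every $f\ge2$ and arbitrary nonnegative rational weights. With $N$ elements and sets in total, the algorithm takes $O(\log^2 f\,\log^4N)$ time on an arithmetic PRAM. The factor is exactly $f$, and $f$ need not be constant. The method extends to monotone submodular costs given by a value oracle. There it is randomized, and achieves the factor $f$ with high probability in $O(\log^2 f\,\log^3N)$ rounds of polynomially many queries.

## 1 Introduction

In *weighted set cover* we are given a universe $\mathcal U$ of $n$ elements and a collection $\mathcal S$ of $m$ weighted subsets, and we seek a lightest subcollection that covers $\mathcal U$. If no element belongs to more than $f$ sets, both LP rounding [10] and the primal-dual method [2] find a cover of weight at most $f\cdot\mathrm{OPT}$. Streit and Garg [22] recently cast the primal-dual method as a *lattice-linear predicate* (LLP) computation [7]. Their main algorithm keeps the factor $f$ under definite Horn clauses of width two, which are rules of the form "if $Y$ is chosen, then $Z$ is chosen."

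That algorithm raises the prices of non-interacting elements simultaneously, but in the worst case it is sequential. Each increase is computed by a parametric min-cut, and only one element moves per round when the implication graph is weakly connected. Moreover, its final price vector is P-hard to compute even without clauses (Example 1). In this work we reach the factor $f$ in polylogarithmic depth by computing different prices.

The usual parallel tools do not give this directly. The deterministic algorithms that grow a nearly maximal price vector [4, 15] have round bounds linear in $f$. Positive LP solvers [18, 23] avoid that dependence, but they give the factor $(1+\varepsilon)f$ in depth polynomial in $1/\varepsilon$. In addition, the implications make the natural linear program non-positive.

We first absorb the clauses into the objective, which becomes monotone submodular. We then find prices whose total is a constant fraction of the fractional optimum, and subtract them from the objective. This shrinks the fractional optimum by a constant factor, so logarithmically many repetitions make it negligible. The subtraction needs care. It must leave a monotone submodular function that can still be evaluated, and a constant-factor error in it would carry over to the approximation ratio. We subtract by contracting a random collection of sets, whose distribution is fitted to the prices by an LLP computation.

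**Contributions.** Write $N=n+m$ and let $f\ge 2$. We prove the following.

- Weighted set cover under definite Horn clauses of width at most two has a deterministic NC $f$-approximation. It takes $O(\log^2f\,\log^4N)$ time on an arithmetic PRAM, regardless of the weights, and computes no min-cuts (Theorem 4). To our knowledge, a deterministic NC algorithm with factor exactly $f$ for unbounded $f$ is new even for weighted set cover without clauses.
- Under the same clauses and any monotone submodular cost, a randomized algorithm achieves the factor $f$ with probability at least $1-1/N$. It uses $O(\log^2f\,\log^3N)$ rounds of polynomially many value queries (Theorem 5). To our knowledge this is new already for submodular vertex cover.
- Both results come from a parallel local-ratio method whose number of rounds is polylogarithmic in the inverse of its additive error (Theorem 3).

Unlike the algorithm of [22], ours is synchronous, and only the inner routine of Section 4 is an LLP computation. We have not optimized constants.

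**Related work.** For set cover without clauses, Khuller, Vishkin, and Young [15] obtain the factor $f/(1-\varepsilon)$ in $O(f\log^2 n\log(1/\varepsilon))$ deterministic parallel time. Ben-Basat et al. [4] obtain the factor $f$ in $O(f\log N)$ distributed rounds for polynomially bounded weights. Koufogiannakis and Young [16] give an RNC 2-approximation for weighted vertex cover. They also give a randomized distributed $f$-approximation for submodular-cost covering in $O(\log^2 n)$ rounds. Their distributed model leaves local computation unrestricted, so that bound does not limit depth or rounds of queries.

For *constant* $f$ and linear weights, implications can be eliminated by replacing each element with up to $m^f$ elements, in the spirit of Gusfield and Pitt [9], after which [15] applies. The main content of Theorem 4 is therefore the case of unbounded $f$. Sequential $f$-approximations for submodular costs are due to Iwata and Nagano [12] and Koufogiannakis and Young [17]. See [11, 19] for related constrained problems.

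For constant $f$, no smaller constant factor is achievable in polynomial time under the Unique Games Conjecture [14], and a recent preprint proves NP-hardness for $f=2$ [20]. For submodular vertex cover, any constant factor below 2 requires superpolynomially many queries [8]. Clauses of width three rule out every constant factor unless $\mathsf P=\mathsf{NP}$ [22].

Several of our ingredients are known. The outer loop is the local-ratio method [3], and randomized steps of this kind appear in sequential algorithms [17, 21]. The relaxation and its rounding are those of [12]. Section 3 adapts the multiplicative increments of Luby and Nisan [18] and Young [23]. Our cost shares are averages of Edmonds' greedy vectors [6], and are a discrete variant of weighted Shapley values [13]. The way we adjust them resembles proportional allocation [1].

## 2 Preliminaries

Every element lies in at least one set and in at most $f$ sets. We assume $f\ge2$, since for $f=1$ there is a unique minimal cover. Parallel time refers to a PRAM with unit-cost arithmetic and comparisons. Bit lengths are treated in Section 5.3.

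A *cost function* is a monotone submodular function $g:2^{\mathcal S}\to\mathbb R_{\ge0}$ with $g(\varnothing)=0$. It is *unit* if $g(\{Y\})\le1$ for all $Y$. We write $g(Y\mid\mathcal A)=g(\mathcal A\cup\{Y\})-g(\mathcal A)$, and $\mathrm{OPT}(g)$ for the least cost of a cover. For a *price vector* $y\in\mathbb R^{\mathcal U}_{\ge0}$, put
$$|y|=\sum_{x\in\mathcal U}y_x,\qquad \mathit{price}_y(Y)=\sum_{x\in Y}y_x,\qquad \mathit{price}_y(\mathcal A)=\sum_{Y\in\mathcal A}\mathit{price}_y(Y).$$

A *fractional cover* is a vector $u\in[0,1]^{\mathcal S}$ with $\sum_{Y\ni x}u_Y\ge1$ for all $x$. Its cost is the Lovász extension
$$\hat g(u)=\int_0^1g(\{Y:u_Y\ge\theta\})\,d\theta .$$
Let $\mathrm{LP}(g)$ be the least cost of a fractional cover. Then $\mathrm{LP}(g)\le\mathrm{OPT}(g)$.

**Lemma 1.** *Let $g$ and $g'$ be cost functions.*

*(i) If $u$ is a fractional cover, then $\mathcal C=\{Y:u_Y\ge1/f\}$ is a cover and $g(\mathcal C)\le f\hat g(u)$.*

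*(ii) If $g'(\mathcal A)+\mathit{price}_y(\mathcal A)\le g(\mathcal A)+\eta$ for all $\mathcal A\subseteq\mathcal S$, then $\mathrm{LP}(g')+|y|\le\mathrm{LP}(g)+\eta$.*

*Proof.* Every element lies in a set with $u_Y\ge1/f$, and the integrand of $\hat g(u)$ is at least $g(\mathcal C)$ for $\theta\le1/f$. This gives (i). For (ii), integrate the hypothesis over the level sets of an optimal fractional cover $u$ for $g$, and use $\sum_Yu_Y\mathit{price}_y(Y)\ge|y|$. □

Fix a lexicographic order $<_{\rm lex}$ on $\mathcal S$ and an integer $k\ge8$ with $2^k\ge N$, to be chosen in Section 5. Set
$$\delta=2^{-k},\qquad L=k\lceil\log_2(4f)\rceil .$$
A *state* is a vector $G$ of nonnegative integers indexed by $\mathcal S$. States form a lattice under the componentwise order. To *advance* $Y$ is to increase $G[Y]$ by one.

**Definition 1 (Lattice-linearity [7]).** Let $B$ be a predicate on states. An index $Y$ is *forbidden* at $G$ if $B$ fails at every $H\ge G$ with $H[Y]=G[Y]$. The predicate is *lattice-linear* if each state at which it fails has a forbidden index.

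A state also determines how cost is divided among the sets.

**Definition 2 (Shares).** Let $\xi_Y$, for $Y\in\mathcal S$, be independent with $\Pr[\xi_Y=i]=2^{-i-1}$ for $i\ge0$. The *rank* of $Y$ at $G$ is $G[Y]+\xi_Y$. Let $\mathcal R_j(G)$ be the collection of sets of rank at least $j$. List the sets by decreasing rank, breaking ties lexicographically, and let $\mathit{pred}(Y)$ consist of the sets listed before $Y$. For a cost function $g$, the *share* of $Y$ is
$$z_Y(G)=\mathbb E\big[\mathbf 1[Y\in\mathcal R_k(G)]\cdot g(Y\mid\mathit{pred}(Y))\big].$$

Conditioning on the rank of $Y$ gives
$$z_Y(G)=\sum_{j\ge\max\{k,G[Y]\}}2^{G[Y]-j-1}\mu_Y(G,j),\tag{1}$$
where
$$\mu_Y(G,j)=\mathbb E\,g\big(Y\mid\{X\in\mathcal R_j(G):X<_{\rm lex}Y\}\cup\{X\in\mathcal R_{j+1}(G):X>_{\rm lex}Y\}\big).$$

**Lemma 2.** *For a unit cost function $g$ and states $G,H$, the following hold.*

*(i) $0\le z_Y(G)\le1$ and $z_Y(\mathbf 0)\le\delta$.*

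*(ii) $\sum_{Y\in\mathcal A}z_Y(G)\le\mathbb E\,g(\mathcal A\cap\mathcal R_k(G))$ for all $\mathcal A\subseteq\mathcal S$, with equality for $\mathcal A=\mathcal S$.*

*(iii) If $G\le H$, then $z_Y(H)\le2^{H[Y]-G[Y]}z_Y(G)$.*

*(iv) If $G\le H\le G+\mathbf 1$, then $z_Y(H)\ge2^{H[Y]-G[Y]-1}z_Y(G)$.*

*Proof.* All marginal costs lie in $[0,1]$, and $\Pr[\xi_Y\ge k]=\delta$. This gives (i).

For (ii), fix the ranks. Submodularity gives $g(Y\mid\mathit{pred}(Y))\le g(Y\mid\mathcal A\cap\mathit{pred}(Y))$, with equality if $\mathcal A=\mathcal S$. Since $\mathcal R_k(G)$ is a prefix of the list, the right sides telescope over $Y\in\mathcal A\cap\mathcal R_k(G)$ to $g(\mathcal A\cap\mathcal R_k(G))$.

For the remaining items, use the same $\xi$ at both states. If $G\le H$, then $\mathcal R_j(G)\subseteq\mathcal R_j(H)$ for all $j$, so $\mu_Y(H,j)\le\mu_Y(G,j)$. Comparing (1) term by term gives (iii). If $H\le G+\mathbf 1$, then $\mathcal R_{j+1}(H)\subseteq\mathcal R_j(G)$, so $\mu_Y(H,j+1)\ge\mu_Y(G,j)$. Comparing term $j$ for $G$ with term $j+1$ for $H$ gives (iv). □

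Our algorithms access the cost through shares. In one *round*, an algorithm receives estimates for its current state $G$ that satisfy
$$z_Y(G)\le\tilde z_Y\le z_Y(G)+\delta\qquad\text{for all }Y\in\mathcal S.\tag{2}$$
The analysis holds for arbitrary estimates satisfying (2). Section 5.3 shows how to compute them.

## 3 Constant-Factor Prices via Cost Shares

We begin with the reason for replacing the lexicographic prices of [22].

*Example 1.* Take a graph with ordered vertices, none of them isolated. Let its vertices be the elements and its edges be unit-weight sets, with no clauses. The algorithm of [22] raises an element that lies in no fully paid set and precedes all of its neighbors with that property. The element receives price 1, which pays for all of its edges. The final prices therefore indicate the lexicographically first maximal independent set, and deciding membership in that set is P-complete [5]. On a path ordered from end to end, $f=2$ and the run takes $\lceil n/2\rceil$ rounds.

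We ask instead for prices whose total is within a constant factor of $\mathrm{LP}(g)$, up to a small additive error. Fix a unit cost function $g$ and put
$$\rho=1+1/k,\qquad\gamma=1+1/L,\qquad\nu_j=\rho^{\,j-L}.$$
Since $\rho^k\ge2$, we have $\nu_0<\nu_k\le1/(2f)$. At a state $G$, give $Y$ the value $v_Y=\nu_{G[Y]}$, and let $s_x=\sum_{Y\ni x}v_Y$. Call $x$ *open* if $s_x<1$. Initially all elements are open.

> **Algorithm FindPrices$(g)$**
>
> 1. Set $G:=\mathbf 0$ and $\lambda:=\delta\nu_0^{k+1}/N$.
> 2. While some element is open:
>    - Set $y_x:=\lambda s_x^{-(k+1)}$ for open $x$, and $y_x:=0$ for all other $x$.
>    - Record $(G,y)$ and obtain estimates $\tilde z$ at $G$.
>    - In parallel, **advance** every $Y$ with $\mathit{price}_y(Y)>\gamma^{G[Y]}\tilde z_Y$.
>    - Set $\lambda:=\gamma\lambda$.
> 3. Set $u_Y:=\min\{1,\,2\max\{0,v_Y-\nu_k\}\}$ for all $Y$.
> 4. Let $(G^*,y^*)$ be a recorded pair with largest $|y^*|$. **Return** $(u,\,y^*/11,\,G^*)$.

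A set with $G[Y]=L$ contains no open element, so it has price zero and does not advance. Hence all states lie in $\{0,\dots,L\}^{\mathcal S}$. Number the rounds $t=0,\dots,T-1$, and let $G_t,\lambda_t,y^t$ be the values used in round $t$. Let $G_T$ be the final state.

**Lemma 3.** *In every round, $\mathit{price}_{y^t}(Y)\le11(z_Y(G_t)+\delta)$ for all $Y$, and $\lambda_t<12$. Moreover, $T=O(L^2)$.*

*Proof.* We show by induction that
$$\mathit{price}_{y^t}(Y)\le4\gamma^{G_t[Y]}(z_Y(G_t)+\delta).\tag{3}$$
Initially $s_x\ge\nu_0$, so $|y^0|\le\delta$ and (3) holds. Since $s_x$ never decreases, a round multiplies each price by at most $\gamma$.

If $Y$ advances, its share does not decrease, by Lemma 2(iv). The right side of (3) then grows by a factor of at least $\gamma$. If $Y$ does not advance, then (2) and Lemma 2(iv) give
$$\mathit{price}_{y^{t+1}}(Y)\le\gamma\cdot\gamma^{G_t[Y]}(z_Y(G_t)+\delta)\le2\gamma\cdot\gamma^{G_{t+1}[Y]}(z_Y(G_{t+1})+\delta).$$
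As $\gamma\le2$, this proves (3). The first claim follows from $4\gamma^L\le4e<11$.

Every round has an open element $x$, and for this element $\lambda_t<y^t_x\le11(1+\delta)<12$. Finally, $\rho^{k+1}\le4$ and $N\le2^k$ give $1/\lambda_0\le4^{L+k}$. Since $\ln\gamma\ge1/(2L)$, we get $T=O(L^2)$. □

Let $\mathcal F_t$ be the collection advanced in round $t$. Using the values $v_Y$ from before that advance, define
$$W_t=\sum_{Y\in\mathcal F_t}v_Y\,\mathit{price}_{y^t}(Y).$$
The next two lemmas compare $\sum_tW_t$ with the cost of $u$ and with the total price.

**Lemma 4.** *The vector $u$ is a fractional cover, and $\hat g(u)\le10N\delta+\frac{12}{k}\sum_tW_t$.*

*Proof.* At termination, $\sum_{Y\ni x}2\max\{0,v_Y-\nu_k\}\ge2(1-f\nu_k)\ge1$ for all $x$. Capping the terms at 1 keeps each sum at least 1, so $u$ is a fractional cover. Define
$$P(G)=\sum_{j=k+1}^L(\nu_j-\nu_{j-1})\,\mathbb E\,g(\mathcal R_j(G)).$$
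For $\theta\in(\nu_{j-1},\nu_j]$, every set with final value $v_Y\ge\theta$ belongs to $\mathcal R_j(G_T)$. Therefore
$$\hat g(u)\le2\int_{\nu_k}^1g(\{Y:v_Y\ge\theta\})\,d\theta\le2P(G_T).$$
Also $P(\mathbf 0)\le N\delta$, because $\mathbb E|\mathcal R_j(\mathbf 0)|\le N\delta$ for $j\ge k$.

Now fix a round $t$ and use the same $\xi$ at $G_t$ and $G_{t+1}$. A set $Y\in\mathcal F_t$ enters $\mathcal R_j$ exactly when its old rank is $j-1$. This requires $j>G_t[Y]$, has probability $2^{G_t[Y]-j}$, and is independent of the other ranks. Moreover, $\mathbb E\,g(Y\mid\mathcal R_j(G_t)\setminus\{Y\})\le\mu_Y(G_t,j)$. Submodularity and $\nu_j-\nu_{j-1}\le\nu_j/k$ thus give
$$P(G_{t+1})-P(G_t)\le\sum_{Y\in\mathcal F_t}\frac{v_Y}{k}\sum_{j>\max\{k,G_t[Y]\}}(\rho/2)^{j-G_t[Y]}\mu_Y(G_t,j).$$

Write $i=j-G_t[Y]$. For $i\le k$ we have $\rho^i\le e$, so by (1) these terms of the inner sum total at most $2e\,z_Y(G_t)\le6z_Y(G_t)$. Since $\rho\le9/8$, the other terms total at most $\sum_{i>k}(\rho/2)^i\le\frac97e\delta\le4\delta$. An advanced set has $z_Y(G_t)<\mathit{price}_{y^t}(Y)$, so
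$$P(G_{t+1})-P(G_t)\le\frac6kW_t+4\delta\sum_{Y\in\mathcal F_t}\frac{v_Y}{k}.$$
Here $v_Y/k$ is the increase in $v_Y$, and these increases total at most 1 for each $Y$. Summing over $t$ gives $P(G_T)\le5N\delta+\frac6k\sum_tW_t$. □

**Lemma 5.** *$\sum_tW_t\le2\delta+6k(|y^*|+N\delta)$.*

*Proof.* Let $\Psi_t=\sum_xy^t_xs_x=\lambda_t\sum_{x\text{ open}}s_x^{-k}$, evaluated at $G_t$, and let $\Psi_T=0$. Round $t$ multiplies $s_x$ by $1+\alpha_x/k$, where
$$\alpha_x=\frac1{s_x}\sum_{Y\in\mathcal F_t:\,x\in Y}v_Y\in[0,1].$$
We have $(1+\alpha_x/k)^{-k}\le(1+\alpha_x)^{-1}\le1-\alpha_x/2$ and $\sum_xy^t_xs_x\alpha_x=W_t$. No element reopens, so $\Psi_{t+1}\le\gamma(\Psi_t-W_t/2)$. Together with $\Psi_0\le|y^0|\le\delta$, this yields
$$\sum_tW_t\le2\delta+2(1-1/\gamma)\sum_{t=1}^{T-1}\Psi_t.\tag{4}$$

Put $\sigma_t=\lambda_t^{1/(k+1)}$. Since $\delta^{-1/(k+1)}\le2$,
$$y^t_xs_x=\sigma_t\,(y^t_x)^{k/(k+1)}\le2\sigma_t(y^t_x+\delta).$$
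Thus $\Psi_t\le2\sigma_t(|y^*|+N\delta)$. Apply the inequality $1-a^{k+1}\le(k+1)(1-a)$ with $a=\gamma^{-1/(k+1)}$. It gives $(1-1/\gamma)\sigma_t\le(k+1)(\sigma_t-\sigma_{t-1})$. By Lemma 3 and $k\ge8$,
$$(1-1/\gamma)\sum_{t=1}^{T-1}\sigma_t\le(k+1)\,12^{1/(k+1)}\le\frac{3k}2 .$$
Substituting into (4) proves the lemma. □

**Theorem 1.** *For a unit cost function $g$, FindPrices takes $O(L^2)$ rounds. It returns a fractional cover $u$, a price vector $y$, and a state $G^*\in\{0,\dots,L\}^{\mathcal S}$ such that*
$$\hat g(u)\le800(|y|+N\delta)\qquad\text{and}\qquad\mathit{price}_y(Y)\le z_Y(G^*)+\delta\quad\text{for all }Y.$$

*Proof.* Lemmas 4 and 5 give $\hat g(u)\le72|y^*|+85N\delta$, and $|y^*|=11|y|$. The other claims follow from Lemma 3. □

## 4 Subtracting Prices via a Lattice-Linear Predicate

Let $y$ and $G^*$ be as in Theorem 1. We cannot continue with the function $g-\mathit{price}_y$, since it need not be monotone. Instead we draw a random collection $\mathcal D$ and pass to
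$$g'(\mathcal A)=\mathbb E\,[g(\mathcal A\cup\mathcal D)-g(\mathcal D)].\tag{5}$$
This is again a unit cost function. We take $\mathcal D=\mathcal R_k(H)$ for a random state $H$, chosen so that the expected share of each set is almost exactly half its price.

To find suitable states, define for a target $a\in\mathbb R_{\ge0}^{\mathcal S}$ the predicate
$$B_a(H)\ \equiv\ \forall Y\in\mathcal S:\ z_Y(H)\ge a_Y.$$
By Lemma 2(iii), any $Y$ with $z_Y(H)<a_Y$ is forbidden at $H$. Hence $B_a$ is lattice-linear on the whole lattice of states. We do not wait for its least satisfying state. We run a fixed number of rounds and average over them.

> **Algorithm LLP-FitShares$(g,a)$**
>
> 1. Set $H:=\mathbf 0$.
> 2. For $t=0,\dots,2L-1$, record $H_t:=H$, obtain estimates $\tilde z^{\,t}$ at $H$, and apply in parallel:
>    - **forbidden**$(Y)$: $\tilde z^{\,t}_Y<a_Y$ $\ \Rightarrow\ $ **advance**: $H[Y]:=H[Y]+1$.
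> 3. For each $Y$, let $b_Y$ be the point of $[a_Y/2,\,2a_Y]$ nearest to $\frac1{2L}\sum_t\tilde z^{\,t}_Y$.
> 4. **Return** $b$ and $H_0,\dots,H_{2L-1}$.

**Lemma 6.** *Suppose $B_a(G^*)$ holds for some $G^*\in\{0,\dots,L\}^{\mathcal S}$. Then the average shares $\bar z_Y=\frac1{2L}\sum_tz_Y(H_t)$ satisfy $|\bar z_Y-b_Y|\le\delta$ for all $Y$.*

*Proof.* By (2), an advanced index has $z_Y(H)<a_Y$ and is therefore forbidden. If $H\le G^*$, this forces $H[Y]<G^*[Y]$. So $H\le G^*$ throughout, and each index advances at most $L$ times. In each of the other rounds, of which there are at least $L$, we have $z_Y(H_t)\ge a_Y-\delta$. Hence $\bar z_Y\ge a_Y/2-\delta$.

The share of $Y$ starts at no more than $\delta$. By Lemma 2(iii) it increases only when $Y$ advances, and then to less than $2a_Y$. Hence $\bar z_Y\le2a_Y+\delta$.

The interval $[\bar z_Y-\delta,\bar z_Y+\delta]$ therefore meets $[a_Y/2,2a_Y]$. By (2) it also contains the average estimate. It follows that it contains $b_Y$. □

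One call matches its target only within a factor of two. We remove this error by fitting the remainder repeatedly, with geometrically decreasing weights.

> **Algorithm Subtract$(g,y)$**
>
> 1. Set $a^0_Y:=\max\{0,\mathit{price}_y(Y)-\delta\}$ for all $Y$.
> 2. For $r=0,\dots,3k-1$:
>    - Let $(b^r,H^r_0,\dots,H^r_{2L-1}):=$ LLP-FitShares$(g,a^r)$.
>    - Set $a^{r+1}:=\frac43(a^r-b^r/2)$ and $\pi_r:=\frac14(\frac34)^r$.
> 3. Define $\mathcal D$ as follows. For each pair $(r,t)$, with probability $\pi_r/(2L)$ it is a fresh sample of $\mathcal R_k(H^r_t)$. With the remaining probability it is empty.
> 4. **Return** the function $g'$ in (5), represented by $g$ and the states $H^r_t$.

**Theorem 2.** *Let $g$ be a unit cost function and let $y$ be returned by FindPrices$(g)$. Then Subtract takes $6kL$ rounds, and for all $\mathcal A\subseteq\mathcal S$,*
$$\tfrac12\,\mathit{price}_y(\mathcal A)-2N\delta\ \le\ g(\mathcal A)-g'(\mathcal A)\ \le\ \tfrac f2\,|y|+2N\delta .\tag{6}$$

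*Proof.* Theorem 1 gives $a^0\le z(G^*)\le\mathbf 1$. Since $a^r/2\le b^r\le2a^r$, we have $0\le a^{r+1}\le a^r$. Thus $G^*$ satisfies every $B_{a^r}$, and Lemma 6 applies to every call. The update rule gives
$$\pi_rb^r=\tfrac12\left[(\tfrac34)^ra^r-(\tfrac34)^{r+1}a^{r+1}\right].$$
These terms telescope, and $(3/4)^{3k}\le\delta$. So $\sum_r\pi_rb^r_Y$ is within $\delta/2$ of $a^0_Y/2$, and hence within $\delta$ of $\mathit{price}_y(Y)/2$.

Let $\zeta_Y=\sum_{r,t}\frac{\pi_r}{2L}z_Y(H^r_t)$. Lemma 6 and $\sum_r\pi_r\le1$ imply
$$\left|\zeta_Y-\tfrac12\mathit{price}_y(Y)\right|\le2\delta.\tag{7}$$
For every outcome of $\mathcal D$, submodularity and monotonicity give
$$g(\mathcal A\cap\mathcal D)\le g(\mathcal A)+g(\mathcal D)-g(\mathcal A\cup\mathcal D)\le g(\mathcal D).$$
Taking expectations and applying Lemma 2(ii), we obtain
$$\sum_{Y\in\mathcal A}\zeta_Y\le g(\mathcal A)-g'(\mathcal A)\le\sum_{Y\in\mathcal S}\zeta_Y.$$
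Now (6) follows from (7) and $\mathit{price}_y(\mathcal S)\le f|y|$. □

## 5 Set Cover with Width-Two Definite Horn Constraints

We first combine the two routines to get a guarantee with a small additive error. We then incorporate the clauses, remove the error, and implement the rounds.

### 5.1 A Parallel Local-Ratio Method

Given $\varepsilon\in(0,1]$, let $k\ge8$ be the least integer with $10^6kN^22^{-k}\le\varepsilon$. Then $2^k\ge N$ and $k=O(\log(N/\varepsilon))$.

> **Algorithm LocalRatio$(g,\varepsilon)$**
>
> 1. Set $g_0:=g$ and $K:=1600k$.
> 2. For $p=0,\dots,K-1$, let $y^p$ be the prices from FindPrices$(g_p)$, and set $g_{p+1}:=$ Subtract$(g_p,y^p)$.
> 3. Let $u$ and $y^K$ be the fractional cover and prices from FindPrices$(g_K)$.
> 4. **Return** $\mathcal C:=\{Y:u_Y\ge1/f\}$.

**Theorem 3.** *For a unit cost function $g$ and estimates satisfying (2), LocalRatio takes $O(\log^2f\,\log^3(N/\varepsilon))$ rounds and returns a cover $\mathcal C$ with $g(\mathcal C)\le f\cdot\mathrm{LP}(g)+\varepsilon$.*

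*Proof.* The number of rounds is $O(KL^2)$, as claimed. Write $\ell_p=\mathrm{LP}(g_p)$. The left inequality of (6) and Lemma 1(ii) give
$$|y^p|/2\le\ell_p-\ell_{p+1}+2N\delta.\tag{8}$$
Theorem 1 gives $\ell_p\le800(|y^p|+N\delta)$. Together these imply
$$\ell_{p+1}\le(1-1/1600)\,\ell_p+3N\delta .$$
Since $\ell_0\le N$, we get $\ell_K\le e^{-k}N+4800N\delta\le4801N\delta$.

By Theorem 1 and Lemma 2(ii), $\mathit{price}_{y^K}(\mathcal A)\le g_K(\mathcal A)+N\delta$ for all $\mathcal A$. Lemma 1(ii) with $g'=0$ then gives $|y^K|\le\ell_K+N\delta$. By Lemma 1(i) and Theorem 1, $\mathcal C$ is a cover and
$$g_K(\mathcal C)\le800\cdot4803\,fN\delta .$$

Finally, (8) and the right inequality of (6) give
$$g_p(\mathcal C)-g_{p+1}(\mathcal C)\le f(\ell_p-\ell_{p+1})+4fN\delta .$$
Summing over $p$, and using $f\le N$ and $k\ge8$,
$$g(\mathcal C)\le f\ell_0+(6400k+800\cdot4803)fN\delta\le f\ell_0+10^6kN^2\delta\le f\ell_0+\varepsilon.\qquad\square$$

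The proofs so far use $f$ and $N$ only as upper bounds. They remain valid if sets are deleted and the rest still cover $\mathcal U$.

### 5.2 The Factor f under Horn Constraints

Let $c$ be a cost function. A definite Horn clause of width one requires a set to be chosen. A clause of width two is an arc $Y\to Z$ of the *implication graph*. A cover is *feasible* if it satisfies all clauses, and $\mathrm{OPT}$ is the least value of $c$ on a feasible cover.

Let $\mathrm{cl}(\mathcal A)$ consist of all sets reachable from $\mathcal A$ or from a required set, allowing paths of length zero. This is the least collection that contains $\mathcal A$ and satisfies the clauses. Define
$$g(\mathcal A)=c(\mathrm{cl}(\mathcal A))-c(\mathrm{cl}(\varnothing)).$$

> **Algorithm HornSetCover**
>
> 1. Let $\beta:=\max_x\min_{Y\ni x}g(\{Y\})$, and let $x^*$ attain the maximum.
> 2. Let $\mathcal S':=\{Y:g(\{Y\})\le n\beta\}$. If $\beta=0$, **return** $\mathrm{cl}(\mathcal S')$.
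> 3. In parallel for each $Y_0\in\mathcal S'$ containing $x^*$, run LocalRatio$(h,1/n)$ on $\mathcal S'$, where
> $$h(\mathcal A)=\frac{g(\mathcal A\cup\{Y_0\})-g(\{Y_0\})}{n\beta}.$$
> 4. Among the resulting covers, let $\mathcal C$ minimize $g$. **Return** $\mathrm{cl}(\mathcal C)$.

**Lemma 7.** *If all estimates satisfy (2), HornSetCover returns a feasible cover of cost at most $f\cdot\mathrm{OPT}$.*

*Proof.* We have $\mathrm{cl}(\mathcal A\cup\mathcal B)=\mathrm{cl}(\mathcal A)\cup\mathrm{cl}(\mathcal B)$ and $\mathrm{cl}(\mathcal A\cap\mathcal B)\subseteq\mathrm{cl}(\mathcal A)\cap\mathrm{cl}(\mathcal B)$. Since $c$ is monotone and submodular, $g$ is a cost function. Also $\mathrm{OPT}=c(\mathrm{cl}(\varnothing))+\mathrm{OPT}(g)$. It therefore suffices to find a cover $\mathcal C$ with $g(\mathcal C)\le f\cdot\mathrm{OPT}(g)$.

Choosing a cheapest set for each element shows that $\mathrm{OPT}(g)\le n\beta$. So $\mathcal S'$ contains an optimal cover $\mathcal C^*$ for $g$. If $\beta=0$, then $g(\mathcal S')=0$ by subadditivity, and we are done.

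Otherwise each $h$ is a unit cost function on $\mathcal S'$. Some run has $Y_0\in\mathcal C^*$, because $\mathcal C^*$ covers $x^*$. By Theorem 3, its cover $\mathcal C'$ satisfies $h(\mathcal C')\le f\,h(\mathcal C^*)+1/n$. Hence
$$g(\mathcal C)\le g(\mathcal C'\cup\{Y_0\})\le g(\{Y_0\})+f\big(\mathrm{OPT}(g)-g(\{Y_0\})\big)+\beta .$$
The choice of $x^*$ gives $g(\{Y_0\})\ge\beta$. As $f\ge2$, the right side is at most $f\cdot\mathrm{OPT}(g)$. □

### 5.3 Evaluating the Shares

It remains to supply the estimates (2). In HornSetCover we have $k=O(\log N)$, so $1/\delta$ is polynomial in $N$. Within a run, let $g_0=h,g_1,g_2,\dots$ be the successive cost functions, and let $\mathcal D_p$ be the random collection that defines $g_{p+1}$.

For linear costs the shares have a closed form. Let $M$ be $\sum_Y|Y|$ plus the number of pairs $(Y,Z)$ such that $Z$ is reachable from $Y$.

**Theorem 4.** *For nonnegative rational weights $w$, maximum frequency $f\ge2$, and definite Horn clauses of width at most two, HornSetCover deterministically returns a feasible cover of weight at most $f\cdot\mathrm{OPT}$. It takes $O(\log^2f\,\log^4N)$ time on an arithmetic PRAM. Its work is one transitive closure computation plus $fM\log^{O(1)}N$ operations. The algorithm is in NC.*

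*Proof.* Compute reachability by repeated squaring, in $O(\log^2N)$ time. Fix one of the at most $f$ runs. For $Z\in\mathcal S$, let $\mathit{In}(Z)$ consist of the sets in $\mathcal S'$ from which $Z$ is reachable. We claim that every $g_p$ has the form
$$g_p(\mathcal A)=\sum_{Z\in\mathcal S}w_p(Z)\cdot\mathbf 1[\mathcal A\cap\mathit{In}(Z)\ne\varnothing].$$
For $p=0$, take $w_0(Z)=0$ if $Z\in\mathrm{cl}(\{Y_0\})$, and $w_0(Z)=w(Z)/(n\beta)$ otherwise. By (5), the form is preserved with
$$w_{p+1}(Z)=w_p(Z)\Pr[\mathcal D_p\cap\mathit{In}(Z)=\varnothing].$$

At a state $G$, the sets belong to $\mathcal R_j(G)$ independently, with probabilities $q^j_X=\min\{1,2^{G[X]-j}\}$. So the probability above is a known convex combination of 1 and $6kL$ products $\prod_{X\in\mathit{In}(Z)}(1-q^k_X)$, one for each recorded state. Likewise, for $g_p$,
$$\mu_Y(G,j)=\sum_{Z:\,Y\in\mathit{In}(Z)}w_p(Z)\prod_{\substack{X\in\mathit{In}(Z)\\X<_{\rm lex}Y}}(1-q^j_X)\prod_{\substack{X\in\mathit{In}(Z)\\X>_{\rm lex}Y}}(1-q^{j+1}_X).$$

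Every state visited has entries at most $L$, so the terms of (1) with $j>L+k$ total at most $\delta$. Summing the other terms and adding $\delta$ gives an estimate satisfying (2). Prefix and suffix products along the lists $\mathit{In}(Z)$ yield all estimates in $O(\log N)$ time and $M\log^{O(1)}N$ work. The same bounds cover the rest of a round and each weight update. Theorem 3 and Lemma 7 now give the ratio, time, and work.

For membership in NC, we check that all numbers have polynomial bit length, even as unreduced fractions. States are small integers, and $\lambda$ is multiplied by $\gamma$ only $O(L^2)$ times per call. Each $w_p(Z)$ is $w_0(Z)$ times at most $K$ factors, each determined by recorded states. Prices and estimates are computed afresh from these data by a constant number of nested sums, products, and quotients of polynomial size. Each $a^{r+1}_Y$ equals $0$, or $a^r_Y$, or a fixed linear combination of $a^r_Y$ and an average of fresh estimates, so its length grows additively. Arithmetic and comparisons on such numbers are in NC. □

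For general costs we estimate the shares by sampling.

**Theorem 5.** *Let $c$ be a monotone submodular function with $c(\varnothing)=0$, given by a value oracle. For maximum frequency $f\ge2$ and definite Horn clauses of width at most two, a randomized algorithm returns a feasible cover whose cost is at most $f\cdot\mathrm{OPT}$ with probability at least $1-1/N$. It uses $O(\log^2f\,\log^3N)$ rounds of queries, polynomially many queries and operations, and polylogarithmic parallel time outside the oracle.*

*Proof.* After the preprocessing, each value of $h$ takes one query to $c$. Fix the history of a run, which fixes the distributions of $\mathcal D_0,\dots,\mathcal D_{p-1}$. Let $\mathcal E$ be the union of independent samples from them. Induction on (5) gives $g_p(\mathcal A)=\mathbb E[h(\mathcal A\cup\mathcal E)-h(\mathcal E)]$. The share of $Y$ for $g_p$ is therefore the expectation of
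$$\mathbf 1[Y\in\mathcal R_k(G)]\cdot h(Y\mid\mathcal E\cup\mathit{pred}(Y)),$$
where the ranks are independent of $\mathcal E$. This variable lies in $[0,1]$ and takes two queries to evaluate. With $O(\log N)$ fair bits per elementary random choice, it can be sampled to total variation distance $\delta/4$ in polylogarithmic time.

In each round, average $\Theta(\delta^{-2}\log N)$ fresh samples for every $Y$ in parallel, and add $\delta/2$. By Hoeffding's inequality, each estimate violates (2) with probability at most $N^{-d}$, conditionally on the history. The constant $d$ can be made as large as needed. There are polynomially many estimates, so all of them satisfy (2) with probability at least $1-1/N$. In that event Lemma 7 applies.

If a run exceeds the round bound of Theorem 3 or fails to produce a cover, we stop it and use the cover $\mathcal S'$. Thus feasibility and the resource bounds hold for every outcome. □
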